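\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Div}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Prog}{\mathrm{Prog}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\length}{\mathsf{length}}
\newcommand{\indexof}{\mathsf{indexOf}}
\newcommand{\substring}{\mathsf{substring}}
\newcommand{\replaceall}{\mathsf{replaceAll}}
\newcommand{\slint}{\ensuremath{\mathrm{SL}_{\mathrm{int}}}}
\newcommand{\sltwo}{\ensuremath{\mathrm{SL}^{\mathrm{2w}}_{\mathrm{int}}}}

\title{Characterising String Functions with Integer Data Type by
Polynomially Ambiguous Cost-Enriched Pre-images}
\author{Claude}
\date{Autonomous unpublished manuscript}
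\institute{}

\begin{document}
\maketitle

\begin{abstract}
Path feasibility for straight-line programs over strings and integers can be
decided by computing pre-images of cost-enriched finite automata (CEFAs). The
method applies to any operation whose pre-images can be represented. We
determine which functions these are, under two conditions: polynomially
ambiguous CEFAs have polynomially ambiguous pre-images, and the number of
auxiliary registers constrained by linear arithmetic does not depend on the
CEFA. A partial function from strings and integers to strings has such
pre-images if and only if it is computed by a straight-line program with
concatenation, substring, length, indexOf, linear arithmetic and deterministic
two-way transducers. Moreover, it suffices to cut the input at a bounded number
of places, test one arithmetic condition, and apply one transducer. We assume no
machine model for the function and no algorithm for its pre-images. The proof
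finds the cuts by a piercing theorem for unions of intervals.
\end{abstract}

\section{Introduction}\label{sec:intro}

Symbolic execution turns a path of a string-manipulating program into a
constraint over strings and integers. The two data types interact through
functions such as $\length$, $\indexof$ and $\substring$, and this interaction is
hard to reason about. Word equations with length constraints have recently been
shown undecidable~\cite{Gam26}. Even for straight-line programs~\cite{LB16},
lengths lead to undecidability once $\replaceall$ may take a variable as its
replacement string~\cite{CCH18}.

Several positive results rest on backward computation. Without integers, it
suffices that pre-images of regular languages be effectively recognisable
relations~\cite{CHL19}. Chen et al.~\cite{CHH20} extended this approach to
integers by using \emph{cost-enriched finite automata} (CEFAs), whose registers
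record lengths and positions. They obtained a decision procedure for a language
\slint{} with concatenation, $\replaceall$ with constant replacement, reversal,
functional transducers, $\length$, $\indexof$ and $\substring$. It is now one of
the engines of OSTRICH2~\cite{HHJ25}. The procedure is generic: an operation can
be added as soon as its pre-images can be represented and computed. Its reach is
therefore determined by a closure property, which has been checked one operation
at a time. This leads to the following problem: \emph{characterise the functions
of strings and integers that have cost-enriched pre-images}.

Classical theorems characterise sequential and rational functions by
preservation of regular languages together with a condition on prefixes of the
output~\cite{GR66,RS91}. For two-way transducers there are characterisations
through origin information~\cite{Boj14} and through functors on
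semigroups~\cite{BN23}. Another, through communication protocols, is conjectured
in~\cite{YBLS26}. None of these concerns integer arguments or arithmetic tests.

Arithmetic is the main source of difficulty here. The closure property provides
one automaton for each question about the output, and these automata need not be
related. In particular, each output letter is certified by its own run, subject
to its own arithmetic condition. An output thus comes with unboundedly many
conditions, while a program can test only a fixed number. Furthermore, the places
at which a program should cut its input are not given and have to be found.

\smallskip\noindent\emph{Contribution.}
We solve the problem for polynomially ambiguous automata. Call a function
\emph{admissible} if the pre-image of every polynomially ambiguous CEFA is given
by a polynomially ambiguous CEFA with a fixed number of additional registers,
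which are constrained by linear integer arithmetic (LIA). The fixed number of
registers is already part of the framework of~\cite{CHH20}. Polynomial ambiguity
is an additional assumption, and all operations of \slint{} satisfy it. We prove
that \emph{the admissible functions are exactly those computed in \slint{}
extended with deterministic two-way transducers} (Theorem~\ref{thm:main}). So,
once these transducers are present, no further admissible operation adds
expressive power. It also follows that the pre-images of an admissible function
are computable, although only their existence is assumed.

That such programs are admissible follows from a known construction,
cf.~\cite{FGM19}. Our contribution is the converse. We show that only boundedly
many independent parts of an input can obstruct the removal of the conditions
attached to single output letters. The piercing theorem of Gy\'arf\'as and
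Lehel~\cite{GL85,Alo98} then gives boundedly many cuts that meet all
obstructions. Relative to these cuts, the output is definable in monadic
second-order logic (MSO), and results of Weber and Seidl~\cite{WS91} and
Boja\'nczyk~\cite{Boj23} lead to a transducer. We also borrow the comparison of
Parikh vectors up to a threshold and a modulus from work on regular
separability~\cite{CCLP17}.

Section~\ref{sec:prel} fixes notation, Section~\ref{sec:logic} states the theorem,
and Section~\ref{sec:char} constructs the transducer. Section~\ref{sec:conc}
concludes. The appendix contains the remaining proofs.

\section{Preliminaries}\label{sec:prel}

\noindent\emph{Strings and transducers.}
The \emph{positions} of a string $w$ are $0,\dots,|w|-1$, and its \emph{cuts} are
$0,\dots,|w|$. First-order variables of MSO range over cuts, and a position is
identified with the cut before it. An \emph{MSO interpretation} of dimension $d$
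defines an output string whose positions are tuples of at most $d$ input
positions, each tuple carrying one of finitely many labels. The set of these
tuples, their order and their letters are given by MSO formulas. Deterministic
two-way finite transducers (2DFTs) compute exactly the interpretations of
dimension at most one~\cite{EH01}. They are closed under composition and
concatenation. An interpretation with output length $O(|w|)$ is equivalent to one
of dimension at most one~\cite[Theorem~2.3]{Boj23}.

\smallskip\noindent\emph{Cost-enriched automata.}
A \emph{CEFA} with $l\ge0$ registers is a nondeterministic finite automaton (NFA)
whose transitions carry cost vectors in $\Int^l$. For convenience, initial and
final states carry cost vectors too. The CEFA accepts $(w,e)$ if some accepting
run on $w$ has total cost $e$. It is \emph{polynomially ambiguous} if the number
of accepting runs on $w$ is bounded by a polynomial in $|w|$.

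A \emph{$k$-guarded CEFA} has $k$ additional registers and an LIA formula over
them, the \emph{guard}. It accepts $(w,e)$ if some accepting run has cost $(g,e)$
with $g$ satisfying the guard. Its ambiguity is that of the underlying CEFA. For
$l=0$ this is a Parikh automaton~\cite{KR03}.

\smallskip\noindent\emph{Statistics.}
Let $\mu:\Sigma^*\to M$ be a morphism into a finite monoid. The graph $\cG_\mu$
has vertex set $M\times M$. For each $(s,a,t)\in M\times\Sigma\times M$ it has an
$a$-labelled edge from $(s,\mu(a)t)$ to $(s\mu(a),t)$. A string $w$ labels exactly
one path from $\{1\}\times M$ to $M\times\{1\}$, which leads from $(1,\mu(w))$ to
$(\mu(w),1)$. The vector $\st(w)$ of \emph{statistics} counts the uses of each edge
on this path. A \emph{circulation} is a vector indexed by edges, possibly with
negative entries, whose inflow equals its outflow at every vertex. We use two
facts, of which the second is Euler's theorem.
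\begin{description}
\item[(S1)] The support of $\st(w)$ determines $\mu(w)$. Given $\mu(u)$ and
$\mu(v)$, the vector $\st(uv)$ is obtained from $\st(u)$ and $\st(v)$ by renaming
edges and adding.
\item[(S2)] If $v$ is an integer circulation and $\st(w)+v$ is nonnegative with the
same support as $\st(w)$, then $\st(w)+v=\st(w')$ for some string $w'$.
\end{description}

\noindent\emph{Markings.}
Fix a finite set of labels and a number $r$. A \emph{marking} $\tau$ of $w$
consists of $w$, a label and an $r$-tuple of cuts. The cuts divide $w$ into $r+1$
factors, and $\st(\tau)$ is the tuple of their statistics. The \emph{kind} of $\tau$
consists of its label, the relative order of its cuts, and the $\mu$-values of
the factors. A tuple of markings of the same string is regarded as one marking.

A \emph{$\mu$-form} is a rational-valued function on markings that is affine in
$\st(\tau)$ on each kind. A set of markings is \emph{$\mu$-arithmetic} if on each
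kind it is defined by a Presburger condition on $\st(\tau)$. This includes sets of
strings, for $r=0$. We omit $\mu$ when it is unspecified. For $m\ge1$, write
$\tau\equiv_m\tau'$ if the kinds agree and, in each coordinate, the statistics are
either equal, or both at least $m$ and congruent modulo $m!$.

By (S1), forms and arithmetic sets remain so when cuts are added, and $\equiv_m$
is preserved when cuts are forgotten. They also remain so when $\mu$ is refined.
By B\"uchi's theorem, an MSO-definable set of markings is a union of kinds for
some $\mu$, and the number of positions satisfying an MSO formula with the cuts as
parameters is a form. Conversely, kinds and $\equiv_m$-classes are MSO-definable,
as is the set of positions counted by a given coordinate. By Parikh's theorem,
the statistics of an arithmetic set, for any morphism, form a semilinear set.

We encode a marking as a string by prefixing its label and inserting a distinct
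marker at each cut. Arithmetic sets of markings then become arithmetic sets of
strings. Finally, $\dot\alpha$ denotes the linear part of an affine map $\alpha$.

\section{Programs with Two-Way Transducers and Integer Data Type}\label{sec:logic}

The language \sltwo{} is given by
\[
\begin{array}{lcl}
S&::=&x:=y\cdot z\mid x:=\cT(y)\mid x:=\substring(y,t_1,t_2)\mid
\mathsf{assert}(\varphi)\mid S;S,\\
\varphi&::=&x\in\cA\mid t_1\ o\ t_2\mid\varphi\vee\varphi\mid\varphi\wedge\varphi,\\
t&::=&i\mid c\mid\length(x)\mid\indexof_v(x,i)\mid ct\mid t+t.
\end{array}
\]
Here $\cT$ is a 2DFT, $\cA$ an NFA, $o$ a comparison, $i$ an integer variable, $c$
an integer and $v$ a nonempty string. Programs are in single static assignment
form, with the semantics of~\cite{CHH20}. The language contains \slint, since
reversal, $\replaceall$ with constant replacement and functional one-way
transducers are computed by 2DFTs.

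We represent a tuple of string and integer arguments by one string, using
separators and writing integers in unary with a sign. It therefore suffices to
consider partial functions $f:\Sigma^*\rightharpoonup\Gamma^*$. Consider a program
with one input string, any number of integer inputs, and a designated output
variable. It \emph{computes} $f$ if the input--output pairs of strings in its
complete executions form the graph of $f$. The integer inputs serve as guesses.

\begin{definition}[Admissible functions]\label{def:adm}
The pre-image of a CEFA $\cA$ under $f$ is
$\{(w,e)\mid w\in\dom(f)\text{ and }\cA\text{ accepts }(f(w),e)\}$. The function $f$
is \emph{admissible} if there is a number $k$ such that the pre-image of every
polynomially ambiguous CEFA is accepted by a polynomially ambiguous $k$-guarded
CEFA.
\end{definition}

\begin{remark}
In~\cite[Section~4.2]{CHH20}, a pre-image is represented by a finite union of
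tuples of CEFAs, one CEFA per string argument. There is one extra register per
integer argument, and the costs of $\cA$ are linear terms in the other registers.
Run these CEFAs in sequence on the encoded input, subtract the unary arguments
from the extra registers, and require the results to be zero. This gives a
$k$-guarded CEFA, where $k$ is the number of integer arguments. Case splits by LIA
conditions, as used there for $\substring$, add a fixed number of registers. Thus
polynomial ambiguity is the only restriction that Definition~\ref{def:adm} adds.
\end{remark}

\begin{example}
For $u,v\in\{a,b\}^*$ of equal length, let $f(u\#v)[i]$ be $1$ if $u[i]=v[i]$ and
$0$ otherwise. The condition $f(w)[i]=1$ is expressible in \slint. Yet $f$ is not
admissible: the pre-image of $1^*$ is $\{u\#u\}$, which no Parikh automaton
accepts~\cite{CFM12}. So definability of the individual output letters is not
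enough.
\end{example}

\begin{definition}[Guarded transducers]
A \emph{guarded transducer} is a pair $(P,\cT)$ of an arithmetic set of markings
and a 2DFT. It \emph{computes} $f$ if $\dom(f)$ is the set of strings with a marking
in $P$, and $\cT(\tau)=f(w)$ for every marking $\tau\in P$ of a string $w$.
\end{definition}

\begin{theorem}\label{thm:main}
For a partial function $f:\Sigma^*\rightharpoonup\Gamma^*$, the following are
equivalent.
\begin{enumerate}
\item[(a)] $f$ is admissible.
\item[(b)] $f$ is computed by a guarded transducer.
\item[(c)] $f$ is computed by an \sltwo{} program.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dec}
For each admissible function, the pre-images in Definition~\ref{def:adm} are
computable from the given CEFA. Path feasibility is decidable for \slint{}
extended with any fixed finite set of admissible functions.
\end{corollary}

The next section proves (a)$\Rightarrow$(b). The other implications and the
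corollary are proved in Appendix~\ref{app:easy}.

\section{From Pre-images to Guarded Transducers}\label{sec:char}

Let $f$ be admissible. We assume that every output ends with a letter $\dashv$
that occurs nowhere else. Appending this letter preserves admissibility
(Lemma~\ref{lem:cross} in Appendix~\ref{app:easy}), and the final transducer can
erase it. Section~\ref{sec:schemes} rewrites pre-images in terms of markings.
Section~\ref{sec:pers} shows how to remove their arithmetic conditions, and
Section~\ref{sec:steps} gives the construction.

\subsection{Schemes and Covers}\label{sec:schemes}

A \emph{scheme} for a relation $R\subseteq\Sigma^*\times\Int^l$ is a pair
$(c,\iota)$ of vectors of forms such that
$R=\{(w,\iota(\tau))\mid\tau\text{ is a marking of }w\text{ with }c(\tau)=0\}$.

\begin{lemma}\label{lem:scheme}
(i) For every $\mu$-arithmetic set $P$ there is a vector $c$ of $\mu$-forms, on
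markings with further cuts and labels, such that $P$ consists of the markings that
extend to a zero of $c$.
(ii) Every relation accepted by a polynomially ambiguous guarded CEFA has a scheme.
\end{lemma}

\begin{proof}
(i) By quantifier elimination, a Presburger condition is a disjunction of
conjunctions of conditions $\exists y\in\Nat.\ \alpha=gy$, with $\alpha$ affine and
$g\ge1$. Here $y\le C(|w|+1)$ for a constant $C$. Write $y=Ct+j$, where $t$ is a new
cut and $0\le j\le C$. Record $j$ and the disjunct in the label.

(ii) Trim the automaton. Between two states of the same strongly connected
component there is at most one path on each string, since otherwise the ambiguity
is exponential. Describe a run by cuts on both sides of each transition that
changes the component. The label records these transitions and the first and last
states. Let $\mu$ record the transition relation of a string and distinguish the
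one-letter strings. Then the kind determines whether a marking describes a run.
Inside a factor, the transition taken at a position is determined by the kind and
the corresponding edge of $\cG_\mu$. Hence all costs are forms. Now apply (i) to
the guard. \qed
\end{proof}

A \emph{cover} is a finite family of arithmetic sets of markings, called
\emph{cells}, whose underlying strings together make up $\dom(f)$. For a cell $P$,
define $f_P$ on the encoded markings in $P$ by $f_P(\tau)=f(w)$, where $\tau$ marks
$w$.

\begin{lemma}\label{lem:cover}
Each $f_P$ is admissible. If $f_P$ is computed by a guarded transducer for every
cell $P$ of a cover, then so is $f$.
\end{lemma}

\begin{proof}
For a pre-image under $f_P$, run the automaton for $f$ while skipping the label
and markers. In parallel, compute the statistics that define $P$ by an unambiguous
CEFA, and add their test to the guard. The number of new registers depends only on
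$P$. For the second claim, a marking of an encoded marking of $w$ can be described
by a marking of $w$, with the cell recorded in the label. \qed
\end{proof}

We may therefore \emph{pass to a cell}, that is, replace $f$ by $f_P$. Applying
Lemma~\ref{lem:scheme}(ii) to the pre-image of $\Gamma^*$, we may assume from now
on that $\dom(f)$ is arithmetic.

Call $\mu$ \emph{suitable} if $\dom(f)$ is $\mu$-arithmetic and there are
$\mu$-forms $(c^\circ,\iota^\circ)$, on markings whose label specifies an output
letter, with the following property. For $w\in\dom(f)$, we have $f(w)[i]=a$ if and
only if some marking of $w$ with letter $a$ has $c^\circ=0$ and $\iota^\circ=i$. We
fix such forms and call them the \emph{letter scheme}. Suitable morphisms exist by
Lemma~\ref{lem:scheme}(ii), and their refinements are suitable.

\subsection{Boundaries and Their Persistence}\label{sec:pers}

A position $i$ of a string is an \emph{$N$-boundary} if one of $i-N$ and $i+N$ is
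not a position or carries a letter different from that at $i$.

A \emph{segment} is an expression $u_0z_1^{n_1}u_1\cdots z_p^{n_p}u_p$ in which each
$z_j$ labels a simple cycle of $\cG_\mu$ at the vertex that the path of
$u_0\cdots u_p$ reaches after $u_0\cdots u_{j-1}$. Thus $|z_j|\le|M|^2$. A
\emph{flat family} $w(n)$ is a concatenation of segments with distinct exponent
variables. By (S1), the statistics of any interval of consecutive segments are
affine in $n$. A rational vector is \emph{neutral} for such an interval if it is
supported on the exponents of the interval and adding it to $n$ does not change
the statistics of the interval.

\begin{proposition}\label{prop:flat}
Let $\mu$ be suitable. There are positive integers $N(\mu)$ and $r_0$ and a finite
set $Q\subseteq\Rat$ with the following property. For every positive multiple $N$
of $N(\mu)$ and every flat family $w(n)$, there is a finite set of affine functions
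$\beta(n)$ such that:
\begin{enumerate}
\item if $w(n)\in\dom(f)$ and all exponents are sufficiently large, then every
$N$-boundary of $f(w(n))$ equals one of the $\beta(n)$;
\item the coefficients of each $\dot\beta$ belong to $Q$;
\item for each $\beta$ there are at most $r_0$ segments such that $\dot\beta$
vanishes on the neutral vectors of every interval avoiding these segments.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:flat}. It matters that $N(\mu)$, $r_0$ and $Q$ do
not depend on the number of segments.

Let $\Prog_{N_0,a}(i,i')$ state that $i\le i'$ are positions of $f(w)$, that $N_0$
divides $i'-i$, and that all of $i,i+N_0,\dots,i'$ carry the letter $a$. The next
proposition is the main step. It concerns positions near boundaries that are
certified by an arithmetic condition $c=0$. After passing to a cell, this
condition can be replaced by an MSO condition, provided that the positions are
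suitably corrected.

\begin{proposition}[Persistence]\label{prop:pers}
Let $\mu$ be suitable, $N$ a positive multiple of $N(\mu)$, and $L\in\Nat$. Let $c$
be a vector of $\mu$-forms and $\iota_1,\iota_2$ be $\mu$-forms. Let $\Phi$ be the
relation $<$ or some $\Prog_{N_0,a}$. Let $A$ be a $\mu$-arithmetic set and $B$ a
union of $\equiv_{m_1}$-classes for some $m_1$. Suppose that, for markings of
strings in $\dom(f)$:
\begin{enumerate}
\item every marking in $A$ belongs to $B$ and satisfies $c=0$ and
$\Phi(\iota_1,\iota_2)$;
\item for every marking in $B$ with $c=0$, each of $\iota_1,\iota_2$ is within
distance $L$ of an $N$-boundary of the output.
\end{enumerate}
Then there is a cover such that, on each cell, there are an MSO-definable set
$\Theta\supseteq A$ and forms $\iota_1',\iota_2'$ with the following properties:
$\Phi(\iota_1',\iota_2')$ holds throughout $\Theta$, and $\iota_h'=\iota_h$ wherever
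$c=0$. The set $\Theta$ and the new forms may refer to the cuts of the cell.
\end{proposition}

The proof is in Appendix~\ref{app:pers}. We also need the following extension of
Boja\'nczyk's theorem to arithmetic domains, proved in Appendix~\ref{app:growth}.

\begin{proposition}\label{prop:growth}
If an MSO interpretation has output length $O(|w|)$ on an arithmetic set $P$ of
strings, then some 2DFT agrees with it on $P$.
\end{proposition}

\subsection{The Construction}\label{sec:steps}

The construction has five steps. All markings below are markings of strings in the
current domain.

\smallskip\noindent\textbf{Step I: Covering the output by progressions.}

Take a suitable $\mu_0$ and put $N=N(\mu_0)$. A \emph{block} of $f(w)$ is a maximal
progression $i,i+N,\dots,i'$ of positions with the same letter. For each letter
$a$, a polynomially ambiguous CEFA recognises the ends $(i,i')$ of the blocks with
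letter $a$. The pre-images of these CEFAs have schemes of $\mu_1$-forms, for some
refinement $\mu_1$ of $\mu_0$. Let $N'$ be a common multiple of $N$ and $N(\mu_1)$.
Call a block \emph{long} if $i'-i\ge N'$, and \emph{short} otherwise. For each $a$
we apply Proposition~\ref{prop:pers} twice. In both cases $\Phi=\Prog_{N,a}$, the
set $B$ contains all markings, and $A=\{c=0\}$.
\begin{itemize}
\item \emph{Long blocks.} The positions $i-N+N'$ and $i'+N-N'$ belong to the block,
whereas neither $i-N$ nor $i'+N$ is a position with letter $a$. So both ends are
within distance $N'$ of an $N'$-boundary. Add the condition $i'-i\ge N'$ to the
scheme by Lemma~\ref{lem:scheme}(i). Apply the proposition with $\mu_1$, period
$N'$, $L=N'$ and $(\iota_1,\iota_2)=(i,i')$.
\item \emph{Short blocks.} Every position of a short block is within distance $N'$
of the $N$-boundary at which the block starts. At most two markings of the letter
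scheme certify that a position $b$ is an $N$-boundary: either $b<N$, or $\dashv$
occurs before $b+N$, or the letter at $b$ differs from one at $b\pm N$. By
Lemma~\ref{lem:scheme}(i), the positions with letter $a$ within distance $N'$ of an
$N$-boundary therefore have a scheme $(c,\iota)$ of $\mu_0$-forms. Apply the
proposition with $\mu_0$, period $N$, $L=N'$ and $\iota_1=\iota_2=\iota$.
\end{itemize}
Superimpose the resulting covers, by choosing one marking from a cell of each, and
pass to a cell. We obtain an MSO-definable set $\Theta$ and forms $\lo,\hi$. Each
$\tau\in\Theta$ has a letter $a(\tau)$, given by its label, and satisfies
$\Prog_{N,a(\tau)}(\lo(\tau),\hi(\tau))$. These progressions cover all output
positions.

\smallskip\noindent\textbf{Step II: Defining the change points.}

Take a suitable $\mu$ for which $\Theta$ is a union of kinds and $\lo,\hi$ are
$\mu$-forms. Consider pairs $\sigma=(\tau,\tau')$ of markings in $\Theta$. For each
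kind of pair and each set $U$ of coordinates, take the space of vectors supported
on $U$ that are circulations in every factor and do not change the statistics of
the whole string. Fix an integer basis of each such space, and call its elements
\emph{moves}. There are finitely many moves. Choose a common multiple $N_1$ of $N$
and $N(\mu)$ such that $N_1/\delta$ is an integer whenever a move changes
$\lo(\tau')-\hi(\tau)$ by $\delta\ne0$.

A position $i$ of $f(w)$ is a \emph{change point} if $i<N_1$ or
$f(w)[i-N_1]\ne f(w)[i]$. Every change point is an $N_1$-boundary. Since the
progressions cover the output, the change points are exactly the values
$\iota=\lo(\tau')+j'$, where $j,j'\in[0,N_1)$ are multiples of $N$ such that
\begin{equation}\label{eq:inside}
\hi(\tau)-\lo(\tau)\ge j,\qquad \hi(\tau')-\lo(\tau')\ge j',
\end{equation}
and either $\iota<N_1$, or
\begin{equation}\label{eq:change}
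a(\tau)\ne a(\tau')\quad\text{and}\quad\iota-(\hi(\tau)-j)=N_1.
\end{equation}
Record $j,j'$ in the label and call such a pair \emph{valid}. The letter at $\iota$
is $a(\tau')$.

We claim that, for large $m$, if $\sigma$ is valid, $\sigma\equiv_m\tilde\sigma$, and
the two underlying strings have equal statistics, then $\tilde\sigma$ is valid. Let
$U$ be the set of coordinates of $\st(\sigma)$ that are at least $m$. Then
$\st(\tilde\sigma)-\st(\sigma)$ is a linear combination of moves for $U$. By (S2), we
can add $h$ times such a move to either pair, for any integer $|h|\le m'$, and obtain
a pair from $\Theta$ on a string of the domain. Here $m'$ tends to infinity with $m$.

The forms $\hi(\tau)-\lo(\tau)$, $\hi(\tau')-\lo(\tau')$ and $\lo(\tau')$ are
nonnegative on all these pairs. Hence, for large $m$, each of them either is
unchanged by all moves for $U$, or is at least $N_1$ at $\sigma$, at $\tilde\sigma$,
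and at every pair obtained from $\sigma$ with $|h|\le N_1$. So \eqref{eq:inside} and
$\iota<N_1$ have the same truth values at all of these pairs. Suppose now that
$\sigma$ satisfies \eqref{eq:change} and that some move for $U$ changes
$\lo(\tau')-\hi(\tau)$ by $\delta\ne0$. Then $\delta$ is an integer. Taking
$h=-N_1/\delta$ gives $\iota=\hi(\tau)-j$, a position with two different letters.
Thus no such move exists, and $\tilde\sigma$ satisfies \eqref{eq:change} too. This
proves the claim.

Partition the domain according to which $\equiv_m$-classes contain a valid pair on
some string with the given statistics. The parts are $\mu$-arithmetic, so passing
to a part changes neither $\mu$ nor $N(\mu)$. By the claim, the valid pairs now form
a union $B$ of $\equiv_m$-classes. In particular, they are MSO-definable.

\smallskip\noindent\textbf{Step III: Ordering the change points.}

Let $A=\{(\sigma,\sigma')\in B^2\mid\iota(\sigma)<\iota(\sigma')\}$. Apply
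Proposition~\ref{prop:pers} to $A$ and $B^2$, with $\mu$, period $N_1$, $L=0$, the
relation $<$, and the empty vector $c$. Since $c$ is empty, the forms are not
changed. On each cell we obtain an MSO-definable set whose intersection with $B^2$
is $A$. After passing to a cell, the order of the change points is therefore
MSO-definable. For each change point, keep only the lexicographically least
marking in $B$ that names it.

\smallskip\noindent\textbf{Step IV: Filling the gaps.}

By Lemma~\ref{lem:scheme}(i), we may pass to a cell once more and assume that the
domain is the zero set of a vector of forms. The pairs $(\sigma,\sigma')$ naming
consecutive change points form an MSO-definable set. Choose $\mu$ so that this set
is a union of kinds and all forms involved are $\mu$-forms. The number of positions
between the two change points is the form
$\delta=\iota(\sigma')-\iota(\sigma)-1\ge0$.

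Fix the kind of such a pair and the support $U$ of its statistics $x$. The flow
equations of the factors and the equations of the domain form a linear system
$Cx=b$. Let $v\ge0$ be an integer vector supported on $U$ with $Cv=0$. By (S2),
$x+hv$ is the statistics of another such pair for every $h\in\Nat$. Hence
$\dot\delta(v)\ge0$. By Farkas' lemma, there are $y\in\Nat^U$, $\gamma\in\Int$ and an
integer $D\ge1$ such that $D\delta=y\cdot x+\gamma$ for all pairs of this kind and
support.

List the input positions in order, repeating each $y_u$ times, where $u$ is the
coordinate that counts it. Add $\gamma$ dummy items if $\gamma>0$, and otherwise
delete the first $-\gamma$ items. Then keep every $D$-th item. Exactly $\delta$
items remain, and they are MSO-definable from $(\sigma,\sigma')$. We use them as the
positions of the gap.

The first and last output positions are change points, so all output positions
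are now defined. Their order and their indices modulo $N_1$ are MSO-definable. So
are their letters: position $i$ has the letter of the last change point $i_0\le i$
with $i_0\equiv i\pmod{N_1}$.

\smallskip\noindent\textbf{Step V: Obtaining the transducer.}

Whether the formulas of Step~IV define a string is an MSO property of the input.
Let them output $\varepsilon$ when they do not. We obtain an MSO interpretation that
agrees with $f$ on its arithmetic domain. The pre-image of the CEFA for $\length$
shows that $|f(w)|=O(|w|)$. By Proposition~\ref{prop:growth}, a 2DFT agrees with $f$
on its domain. Lemma~\ref{lem:cover} now gives a guarded transducer for the original
function, which proves (a)$\Rightarrow$(b). \qed

\section{Conclusion}\label{sec:conc}

For polynomially ambiguous CEFAs with a fixed number of guard registers, closure
under pre-images characterises a concrete language, namely \slint{} with
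deterministic two-way transducers. New admissible operations may make a solver
faster or its input shorter, but they can all be written in this language. Our
proof uses both restrictions, and we leave open what happens without them. It
establishes the existence of the guarded transducer and gives no bound on its size.

\appendix

\section{The Remaining Implications of Theorem~\ref{thm:main}}\label{app:easy}

\begin{lemma}\label{lem:cross}
The pre-image of a polynomially ambiguous CEFA $\cA$ under a 2DFT $\cT$ is
effectively accepted by a polynomially ambiguous CEFA.
\end{lemma}

\begin{proof}
Feed the output of $\cT$ to $\cA$. This gives a two-way automaton with costs whose
accepting runs on $w$ correspond bijectively to those of $\cA$ on $\cT(w)$. As $\cT$
is deterministic, these runs visit each position boundedly often. The
crossing-sequence construction (cf.~\cite{FGM19}), with the transitions recorded,
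gives a one-way CEFA with the same runs and costs. Finally, $|\cT(w)|=O(|w|)$. \qed
\end{proof}

\noindent\emph{(b)$\Rightarrow$(a).}
Let $(P,\cT)$ compute $f$. Guess a marking, and run the CEFA of
Lemma~\ref{lem:cross} on its encoding. In parallel, compute the statistics that
define $P$ in the guard registers. Their number depends only on $P$. There are
polynomially many markings, so the ambiguity is polynomial. The boundedly many
transitions that read the label and markers can be merged into neighbouring
transitions or into the initial and final costs.

\smallskip\noindent\emph{(b)$\Rightarrow$(c).}
The program guesses the cuts in increasing order and extracts the factors with
$\substring$. It picks the label and markers from a constant string, which a 2DFT
can print, and concatenates the encoding $\tau$. Each coordinate of the statistics
of this encoding is the length of its image under a 2DFT. Membership in $P$ is thus
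an existential LIA condition on lengths, whose quantified variables become integer
inputs. The last assignment applies $\cT$.

\smallskip\noindent\emph{(c)$\Rightarrow$(b).}
Name all $\length$ and $\indexof$ terms by fresh integer variables. By induction on
the program, we construct a Presburger condition on the kind and statistics of a
marking $\tau$ and on the integer variables, and a 2DFT $\cT_y$ for each string
variable $y$. The executions will be exactly the solutions of this condition, with
$y=\cT_y(\tau)$.

Concatenation and application of a 2DFT use the closure properties of 2DFTs. Domain
conditions and regular assertions are MSO properties of $\tau$, and $\length(y)$ is a
form. For $\substring$ and $\indexof$, view $\cT_y$ as an interpretation of dimension
one. A position of $y$ is then named by a further cut and label, and its index is a
form. Name the positions involved, and record the applicable case of the semantics
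in the label. The factor between two named positions is a 2DFT image of the extended
marking. The statements that $v$ first occurs at one named position from another
onwards, or does not occur from there onwards, are MSO properties. The remaining
conditions are linear. At the end, quantify the integer variables existentially.

\smallskip\noindent\emph{Proof of Corollary~\ref{cor:dec}.}
Fix a guarded transducer for each of the functions. The construction for
(b)$\Rightarrow$(a) is effective, which gives the first claim. For the second,
replace each call by the corresponding program, using fresh input strings of the
required lengths as unary encodings. Merge all input strings into one with
separators. The construction for (c)$\Rightarrow$(b) is effective and does not need
the program to compute a function. With Parikh's theorem, it reduces path
feasibility to Presburger satisfiability. \qed

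\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

Let $r_0\ge1$ bound the number of cuts in the letter scheme. Choose $\omega\ge1$ such
that $s^\omega$ is idempotent for all $s\in M$. In a marking of $w(n)$, the cuts
divide the unbroken copies of $z$ in each power $z^{n_j}$ into at most $r_0+1$
\emph{stretches}. Suppose that a stretch has at least $2\omega$ copies. Inserting
$z^\omega$ after the first $\omega$ of them inserts a cycle into the path of the
surrounding factor. This preserves the kind. It adds to the statistics a vector of
$\ell_1$-norm $\omega|z|$, which depends on the number of copies only modulo
$\omega$. The effect on $(c^\circ,\iota^\circ)$ therefore belongs to a finite set $E$
that does not depend on the family.

For each subset $F$ of $E-E$ make the following choice. If the span of $F$ contains
$(0,1)$, choose an integer combination of $F$ equal to $(0,N_F)$ for some integer
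$N_F\ge1$. Otherwise choose a rational vector $\nu_F$ with $i+\nu_F\cdot g=0$ for all
$(g,i)\in F$. Let $N(\mu)$ be the product of the $N_F$. Let $Q$ consist of the numbers
$(i+\nu_F\cdot g)/\omega$ with $(g,i)\in E$.

Given $N$, call a stretch \emph{long} if it has at least $m_0$ copies, for a large
constant $m_0$. If all exponents are sufficiently large, every power contains a long
stretch. The \emph{shape} of a marking records its label, the order of its cuts, the
constants or copies of loops that they split and their offsets there, the sizes of
the stretches that are not long, and the sizes of the long ones modulo $\omega$.
There are finitely many shapes. On each of them, $(c^\circ,\iota^\circ)$ is affine in
the sizes of the long stretches.

A \emph{slide} moves $\omega$ copies between two long stretches of the same power. It
changes the marking but not the string. Fix a shape, and let $F\subseteq E-E$ be the
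set of effects of its slides.

If $N_F$ is defined, we can perform $\pm N/N_F$ times the chosen combination of
slides, provided that $m_0$ is large enough. This preserves $c^\circ$ and the letter,
and changes $\iota^\circ$ by $\pm N$. So a position certified by a marking of this
shape is not an $N$-boundary.

Otherwise $\iota^\circ+\nu_F\cdot c^\circ$ has the same slope on all long stretches of
one power. On this shape it is therefore an affine function $\beta(n)$, and the
coefficients of $\dot\beta$ lie in $Q$. A marking with $c^\circ=0$ certifies the
position $\beta(n)$. Since every position is certified by some marking, items 1 and 2
follow.

For item 3, choose for each cut a segment containing it. An interval avoiding these
segments has no cut in its interior. Take a marking of the given shape whose long
stretches are very long, and add a suitable integer multiple of a neutral vector of
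the interval. By (S1) the statistics of the marking do not change, and hence neither
does $\beta$. \qed

\section{Proof of Proposition~\ref{prop:pers}}\label{app:pers}

The new forms will be $\iota_h+\lambda\cdot c$, with $\lambda$ from a finite set.

\subsection{Corrections and Obstructions}

Consider any flat family with a marking whose cuts are at ends of segments. Then
$c,\iota_1,\iota_2$ are affine in $n$. Each loop contributes a vector of
$\ell_1$-norm at most $|M|^2$ to the statistics of an interval. By Cramer's rule, the
neutral vectors of an interval are spanned by integer vectors $v$ whose $\ell_1$-norm
is bounded in terms of $\mu$ alone. For these $v$, and any linear function $b$ with
coefficients in $Q$, the pairs $(\dot c(v),\,b(v)-\dot\iota_h(v))$ lie in a finite
set independent of the family. For each subset of this set, choose, if possible, a
rational vector $\lambda$ with $\lambda\cdot g=i$ for all its pairs $(g,i)$. Let
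$\Lambda$ be the nonempty finite set of chosen vectors. It has the following property.
\begin{description}
\item[($\Lambda$)] Let $V$ be a sum of spaces of neutral vectors, and let $b$ have
coefficients in $Q$. If $b-\dot\iota_h=\lambda\cdot\dot c$ on $V$ for some rational
$\lambda$, then this holds for some $\lambda\in\Lambda$.
\end{description}

For $j=(\lambda_1,\lambda_2)\in\Lambda^2$, write $\Phi_j$ for
$\Phi(\iota_1+\lambda_1\cdot c,\ \iota_2+\lambda_2\cdot c)$. There is a
$\mu$-arithmetic set $E_j$ such that a marking of a string in $\dom(f)$ violates
$\Phi_j$ if and only if it has an extension in $E_j$. For $<$ this is immediate. For
$\Prog_{N_0,a}(i,i')$, a violation means that $i,i'$ are not integers with
$0\le i\le i'$ and $N_0\mid i'-i$, or that $\dashv$ occurs before $i'$, or that a
position of the progression has another letter. In the last two cases one marking of
the letter scheme is a witness.

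Put $J=\{0\}\cup\Lambda^2$ and $S=|J|$. A \emph{full marking} consists of a marking
$\tau$ and one extension of it for each $j\in\Lambda^2$. Let $d\ge1$ bound its number
of cuts. It \emph{realises} $0$ if $\tau\in A$, and it realises $j\in\Lambda^2$ if its
$j$-th extension is in $E_j$. These properties depend only on its kind and statistics.

\begin{definition}[Obstructions]
An \emph{$m$-obstruction} in $w\in\dom(f)$ consists of at most $d$ non-overlapping
factors of $w$ of length at least two, called \emph{zones}, and a full marking
$\zeta_j$ for each $j\in J$, such that:
\begin{enumerate}
\item $\zeta_j$ realises $j$, and its string is obtained from $w$ by replacing each
zone by a string with the same statistics;
\item each cut lies strictly inside the same zone for all $j$, or lies at the same
cut of $w$ for all $j$ and not strictly inside a zone;
\item the $\zeta_j$, with the ends of the zones added as cuts, are pairwise
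$\equiv_m$-equivalent.
\end{enumerate}
Its \emph{support} is the set of cuts of $w$ strictly inside zones. Its \emph{fixed
cuts} are the ends of the zones and the cuts of the second sort in item 2.
Obstructions are \emph{independent} if their supports are pairwise disjoint and no
fixed cut of one lies in the support of another.
\end{definition}

The support is nonempty. Indeed, without zones all $\zeta_j$ coincide, and a marking
in $A$ satisfies every $\Phi_j$ because it has $c=0$.

\begin{lemma}\label{lem:rigid}
There are $m$ and $K$ such that no string in $\dom(f)$ has $K$ independent
$m$-obstructions.
\end{lemma}

We first deduce the proposition, and prove the lemma in Appendix~\ref{app:rigid}.

\subsection{Piercing the Obstructions}

Fix $m,K$ as in the lemma. Among obstructions with disjoint supports, draw an arc from
one to another if a fixed cut of the first lies in the support of the second. The
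out-degree is at most $3d$, so the graph is $(6d+1)$-colourable. Hence no string has
$(6d+1)K$ obstructions with disjoint supports.

Each support is a union of at most $d$ intervals of integers. We use the piercing
theorem in the form of~\cite{Alo98}: if a finite family of unions of at most $d$
closed intervals has no $\nu+1$ pairwise disjoint members, then some $2d^2\nu$ points
meet all its members. The points can be rounded to integers. So there is a constant
$R$ such that every $w\in\dom(f)$ has a sorted tuple $p$ of $R$ cuts meeting the
support of every $m$-obstruction in $w$.

Let $q_0$ bound the quantifier ranks of MSO definitions of the $\equiv_m$-classes of
full markings with $R$ further cuts. The \emph{type} of $(w',p',\tau)$ consists of
the label of $\tau$ and the MSO theory of rank $q_0+2d$ of $w'$ with all these cuts.
There are finitely many types. Fix a value $s$ of $\st(w,p)$, and consider the triples
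$(w',p',\tau)$ with $\st(w',p')=s$. Their strings lie in $\dom(f)$. Call a type
\emph{active for $s$} if some such triple of that type has $\tau\in A$. Call
$j\in\Lambda^2$ \emph{sound} for $s$ and a type if all such triples of that type
satisfy $\Phi_j$. By Parikh's theorem, applied to $A$ and $E_j$, both properties are
Presburger conditions on $s$.

We claim that if $p$ meets all supports, then every type active for $s=\st(w,p)$ has a
sound $j$. Suppose not. Then there are triples $(w_j,p_j,\tau_j)$, for $j\in J$, of one
type and with $\st(w_j,p_j)=s$, such that $\tau_0\in A$ and each other $\tau_j$ has an
extension in $E_j$. By the back-and-forth property of MSO types, copy each of these
extensions to $w_0$, preserving the theory of rank $q_0+d$. Together they form a full
marking $\zeta_0$ of $w_0$. For each $j\ne0$, copy the other extensions back to $w_j$,
preserving the theory of rank $q_0$. We obtain full markings $\zeta_j$ realising $j$
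such that the $(w_j,p_j,\zeta_j)$ are pairwise $\equiv_m$-equivalent.

Of the factors into which $p$ divides $w$, take as zones those whose counterparts have
a cut of $\zeta_j$ strictly inside. This does not depend on $j$. In each $w_j$, replace
all other factors by the corresponding factors of $w$, which changes no statistics. The
result is an $m$-obstruction whose support misses $p$, a contradiction.

Now group the markings $(w,p)$ with $w\in\dom(f)$ according to their active types and
the sound $j$ for each type. Keep the groups in which every active type has a sound
$j$. They are arithmetic, and by the claim they form a cover. On such a cell, let
$\Theta$ consist of the markings of active type. For each active type choose a sound
$(\lambda_1,\lambda_2)$ and put $\iota_h'=\iota_h+\lambda_h\cdot c$. On the other types
put $\iota_h'=\iota_h$. Since types are MSO-definable, these are forms for a finer
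morphism. They have the required properties. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Let $k$ be as in Definition~\ref{def:adm}, and put
\[
H=2kS+r_0+1,\qquad K=kH+1.
\]
We shall place $K$ obstructions in one flat family and describe its whole output by one
CEFA. The pre-image of this CEFA has only $k$ guard registers. This will let one
obstruction pass through all its $S$ versions while the others keep those registers
constant.

\smallskip\noindent\emph{Passing to the limit.}
Suppose that for every $m$ some string in $\dom(f)$ has $K$ independent
$m$-obstructions. In a non-principal ultrapower, we obtain a hyperfinite string $w$ with
$K$ independent $m$-obstructions for an infinite $m$. By \L o\'s's theorem, first-order
statements about strings, runs and numbers remain true there. Ordinary objects are
called \emph{standard}. We use the same symbol for a standard rational subspace and for
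its hyperrational span.

Let $\Div$ be the set of hyperintegers divisible by every standard positive integer. It
is a $\Rat$-vector space. It contains all factorials of infinite numbers, and hence
arbitrarily small positive infinite elements. We use the following rounding principle.
\begin{description}
\item[(R)] Suppose that a linear system has standard rational coefficients and a
right-hand side over $\Div$. For every positive infinite $h$, each hyperrational
solution is within distance $h$ of a solution over $\Div$.
\end{description}
Indeed, Gaussian elimination gives one solution over $\Div$. Write the difference of the
two solutions in a standard basis of the kernel, and round its coefficients to multiples
of a sufficiently small infinite element of $\Div$.

\smallskip\noindent\emph{One flat family.}
Cut $w$ at all fixed cuts. By independence, each zone is one of the resulting factors.
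Subdivide each zone, in each of its $S$ versions, by the cuts of the corresponding full
marking. Each part then has statistics $s^j$, for $j\in J$, which agree on their finite
coordinates and whose differences are over $\Div$. A factor outside the zones is treated
as a part with all $s^j$ equal.

Fix a part, and let $U$ be the set of edges with infinite count. Subtract from $s^0$
simple cycles contained in $U$ for as long as the support is preserved. The remainder
$s$ is finite, because an edge with infinite count lies on a simple cycle of such edges.
By (S2), $s$ is the statistics of a standard string. Attach all simple cycles contained
in $U$ to its path, obtaining a segment. Each $s^j-s$ is a circulation that is positive
infinite on $U$ and zero elsewhere. It is thus a combination of these cycles with
positive infinite integer coefficients $n^j$: subtract a small infinite multiple of every
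cycle and decompose the rest. By (R), we may assume that $n^j-n^0$ is over $\Div$.

Concatenating the segments gives a standard flat family $w(n)$ and exponent vectors
$n^j$. Let $n^*$ be their average. Its entries are infinite hyperintegers, and $n^j-n^*$
is over $\Div$. Write $n_a$ for the exponents in the zones of obstruction $a$. Let $V_a$
be the sum of the spaces of neutral vectors of these zones, and let $V=\bigoplus_aV_a$.
Then $n_a^j-n_a^*\in V_a$.

Suppose that $n-n^*\in V$. Then $w(n)$ has the statistics of $w$, so it lies in
$\dom(f)$. The cuts of obstruction $a$ are ends of segments and define a full marking of
$w(n)$. By independence and (S1), its statistics depend only on $n_a$. If $n_a=n_a^j$, it
realises $j$.

\smallskip\noindent\emph{One run for the whole output.}
By Proposition~\ref{prop:flat}, $f(w(n^*))$ has finitely many $N$-boundaries. Between
them it has period $N$. Hence it has the form
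\begin{equation}\label{eq:shape}
v_0\,y_1^{e_1}\,v_1\cdots y_l^{e_l}\,v_l,
\end{equation}
where $l$ and the strings $v_i,y_i$ are standard, $|y_i|=N$, and the $e_i$ are infinite.
Let $\cA$ accept each string of the form \eqref{eq:shape} together with its exponents
$e$. It can be chosen standard and polynomially ambiguous. Let $\cB$ be a $k$-guarded
CEFA for its pre-image. Take an accepting run of $\cB$ on $w(n^*)$ that satisfies the
guard and yields these exponents.

On each power $z^{n_z^*}$, regard the run as a path whose steps read $z$. Decompose it
into a standard path through the same states and simple cycles with infinite
multiplicities. Each power has at least one such cycle. Let $x^*$ be the vector of all
these multiplicities. Every nonnegative hyperinteger vector $x$ then gives an accepting
run on $w(n(x))$ with guard costs $g(x)$ and other costs $e(x)$. The maps $n,g,e$ are
standard and affine. Define
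\[
W=\{\xi\mid\dot g(\xi)=0,\ \dot n(\xi)\in V\}.
\]
Let $X$ be the set of $x\in x^*+W$ whose entries are positive infinite hyperintegers. Let
$W_\Int$ be the lattice of standard integer vectors in $W$, so that $X+W_\Int=X$.

For $x\in X$ the guard holds, so $f(w(n(x)))$ is the string \eqref{eq:shape} with
exponents $e(x)$. These exponents are infinite. If $\dot e_i$ vanishes on $W$, then
$e_i(x)=e_i(x^*)$. Otherwise this follows from $e_i(x+\xi)\ge0$ for all $\xi\in W_\Int$.
Let $\alpha_i(x)$ be the position at which $v_i$ begins. The $\alpha_i$ are standard
affine functions and are infinitely far apart on $X$. Every $N$-boundary is within a fixed
standard distance of one of them.

\smallskip\noindent\emph{Moving one obstruction.}
Choose a positive infinite $h$ that is infinitely smaller than all entries of $x^*$ and of
the $n^j$. Put $n'=n(h,\dots,h)$. For a cycle $\gamma$ on the loop $z$, define
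\[
\pi(n)_\gamma=h+(x^*_\gamma-h)\,\frac{n_z-n_z'}{n_z^*-n_z'}.
\]
Then $\pi$ is a hyperrational affine right inverse of $x\mapsto n(x)$, and
$\pi(n^*)=x^*$. If $n\ge n'$, all entries of $\pi(n)$ are at least $h$. Put
$G=\dot g\circ\dot\pi$, a linear map with values in dimension $k$.

For each obstruction $b$, let $Y_b\subseteq V_b$ consist of the vectors $n_b^j-n_b^*$ and
a standard basis of $V_b$. Every $v\in Y_b$ satisfies $|v|\le Sn^*$ coordinatewise. Among
all the vectors $G(v)$, choose a basis of their span whose determinant, with respect to a
fixed basis of that span, has maximal absolute value (a barycentric
spanner~\cite{AK04}). By Cramer's rule, each $G(v)$ is a combination of the chosen vectors
with coefficients in $[-1,1]$. They come from at most $k$ obstructions, which form the
first \emph{group}. Remove this group and repeat, until there are $H$ groups. Since $K>kH$,
some obstruction $a$ remains.

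For each $v\in Y_a$ and each group $t$, we thus have a vector $v^t$ in the sum of the
spaces $V_b$ of that group such that
\[
G(v+v^t)=0,\qquad|v^t|\le kSn^*.
\]
Take $v=n_a^j-n_a^*$ and $n=n^*+v+\frac1H\sum_tv^t$. Then $n_a=n_a^j$. The groups use
disjoint coordinates and $H\ge2kS$, so every other entry of $n$ is at least half that of
$n^*$. Therefore $\pi(n)\in x^*+W$, and its entries are at least $h$. Apply (R) to
$\xi=\pi(n)-x^*$ and the system $\xi\in W$, $\dot n(\xi)_a=v$, with distance $h/2$. For
every $j\in J$ we obtain
\begin{equation}\label{eq:states}
x^j\in X\quad\text{with}\quad n(x^j)_a=n_a^j\quad\text{and}\quad x^j-x^*\text{ over }\Div.
\end{equation}

\smallskip\noindent\emph{Finding the correction.}
Evaluate $c,\iota_1,\iota_2$ on the marking of obstruction $a$. They become standard affine
functions of $n$, and hence of $x$. On $W$, their linear parts depend only on
$\dot n(\xi)_a$. At $x^0$ the marking is in $A$, so $c(x^0)=0$.

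Let $\iota$ be $\iota_1$ or $\iota_2$. At $x^0$ it is within distance $L$ of an
$N$-boundary. So for one of the $\alpha_i$, say $\alpha$, we have
$\iota(x^0)=\alpha(x^0)+\kappa$ and this boundary is $\alpha(x^0)+\kappa'$, with
$\kappa,\kappa'$ finite.

Let $\xi\in W_\Int$ satisfy $\dot c(\xi)=0$. For every standard integer $u$, the marking at
$x^0+u\,m_1!\,\xi$ has $c=0$ and is $\equiv_{m_1}$-equivalent to the one at $x^0$. It is
thus in $B$, and $\iota$ is within a fixed standard distance of some $\alpha_i$. This must
be $\alpha$, since the others are infinitely far away. As $u$ is arbitrary,
$\dot\alpha(\xi)=\dot\iota(\xi)$. It follows that for some standard rational $\lambda$,
\begin{equation}\label{eq:lambda}
\dot\alpha-\dot\iota=\lambda\cdot\dot c\quad\text{on }W.
\end{equation}

We show that $\lambda$ can be taken in $\Lambda$. The letters at finite distance from
$\alpha$ are the same throughout $X$. So $\alpha+\kappa'$ is an $N$-boundary at every point
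of $x^0+W_\Int$. At each such point it equals one of the finitely many functions $\beta$ of
Proposition~\ref{prop:flat}. A lattice is not covered by finitely many proper affine
subspaces of its span. Hence $\dot\alpha=\dot\beta\circ\dot n$ on $W$ for one such $\beta$.

Since $H>r_0$, the zones of some group $t$ avoid the segments associated with $\beta$. For
$v\in Y_a$ we then have $\dot\beta(v^t)=0$. Evaluating \eqref{eq:lambda} at
$\dot\pi(v+v^t)\in W$ gives
\[
\dot\beta(v)-\dot\iota(v)=\lambda\cdot\dot c(v).
\]
Since $Y_a$ contains a basis of $V_a$, this holds throughout $V_a$. By ($\Lambda$), some
$\lambda'\in\Lambda$ satisfies $\lambda'\cdot\dot c=\lambda\cdot\dot c$ on $V_a$. On $W$,
the map $\dot c$ depends only on the component in $V_a$, so we may replace $\lambda$ by
$\lambda'$ in \eqref{eq:lambda}. Together with $c(x^0)=0$, this gives
$\iota+\lambda'\cdot c=\alpha+\kappa$ on $X$.

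\smallskip\noindent\emph{The contradiction.}
Doing this for both forms gives $j=(\lambda_1,\lambda_2)\in\Lambda^2$, indices $i_1,i_2$ and
finite $\kappa_1,\kappa_2$ such that, on $X$, the property $\Phi_j$ is
\[
\Phi(\alpha_{i_1}+\kappa_1,\ \alpha_{i_2}+\kappa_2).
\]
For strings \eqref{eq:shape} with infinite exponents, the truth of this property does not
depend on the exponents if $\Phi$ is $<$. If $\Phi$ is $\Prog_{N_0,a}$, it depends only on
their residues modulo $N_0$. It holds at $x^0$, and by \eqref{eq:states} the difference
$e(x^j)-e(x^0)$ is over $\Div$. So it holds at $x^j$. But at $x^j$ the full marking of
obstruction $a$ realises $j$, which means that $\Phi_j$ fails. \qed

\section{Proof of Proposition~\ref{prop:growth}}\label{app:growth}

The output length of the interpretation is the number of accepting runs of a polynomially
ambiguous NFA $\cA$, which guesses a labelled tuple of positions and checks it
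deterministically. We use the following result of Weber and Seidl~\cite{WS91}. If a trim
polynomially ambiguous NFA does not have ambiguity $O(|w|)$, then it has states $p\ne q$ and
$p'\ne q'$ and strings $y,y'$ such that $p'$ is reachable from $q$, the string $y$ labels
paths $p\to p$, $p\to q$, $q\to q$, and $y'$ labels paths $p'\to p'$, $p'\to q'$, $q'\to q'$.

Say that $w$ has an \emph{$(a,b)$-pattern} if it factorises as
$u\,y_1\cdots y_a\,u'\,y_1'\cdots y_b'\,u''$ and there are states $p\ne q$ and $p'\ne q'$ of
$\cA$ with the following properties. Each $y_i$ and each $y_i'$ labels the three
corresponding paths above. Moreover, $u$ leads from an initial state to $p$, the string $u'$
leads from $q$ to $p'$, and $u''$ leads from $q'$ to a final state. Such a string has at
least $ab$ accepting runs.

By Parikh's theorem, the triples $(|w|,a,b)$ for which $w\in P$ has an $(a,b)$-pattern form a
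semilinear set. Suppose that $\min(a,b)$ is unbounded on it. Then in some linear component
the sum of the periods is positive in both of the last two coordinates. This gives strings in
$P$ with quadratically many runs, contrary to the assumption. So for some $m\ge1$, no string
in $P$ has an $(m,m)$-pattern.

Let $U\supseteq P$ be the regular language of strings without an $(m,m)$-pattern. Consider
the trimmed product of $\cA$ with a deterministic automaton for $U$. If its ambiguity were
not linear, it would contain the configuration of Weber and Seidl. The states $p,q$ of that
configuration have the same deterministic component, because $y$ leads from $p$ to both. So
their components in $\cA$ differ, and likewise for $p',q'$. Repeating $y$ and $y'$ each $m$
times would then give a string in $U$ with an $(m,m)$-pattern.

Thus the interpretation has output length $O(|w|)$ on $U$. Let it output $\varepsilon$ outside
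$U$. By~\cite[Theorem~2.3]{Boj23} and~\cite{EH01}, the resulting function is computed by a
2DFT. \qed

\end{document}
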